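# Who survives in a globally coupled inhibitory integrate-and-fire network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lateral inhibition divides a heterogeneous population into winners, which keep firing, and losers, which fall silent. Mean field theory identifies the winners with the most excitable neurons. We ask when this is true, and how many different sets of winners one network can have. We consider $N$ globally coupled leaky integrate-and-fire neurons without autapses, exchanging $\alpha$-pulses of weight $G=g/(N-1)$ and time scale $\tau_\alpha$, in units of the membrane time. For $G\le G_c=(1-\tau_\alpha)_+^2$, we prove that no winner is less excitable than a loser, on any orbit. This threshold is sharp. For evenly spread excitabilities and fixed $G>G_c$, the number of winning sets is $\exp[(c+o(1))\sqrt N]$, with $c>0$ given by an explicit variational formula. The same asymptotics holds whether one counts all orbits or only sets produced by an open set of initial potentials. Finally, for $\tau_\alpha\ge1$, evenly spread excitabilities and independent uniform initial potentials, we show that the fraction of winners is asymptotically proportional to $g^{-1/2}$ when $g\to\infty$ with $g/N$ bounded. Mean field theory predicts the much smaller order $g^{-1}\ln g$.

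## I. INTRODUCTION

Competition through inhibition is one of the basic operations attributed to neural circuits. In its simplest form, the *Winner Takes All* (WTA) mechanism, the cells with the largest drive silence the others. It has been proposed as a model of cortical selection [1] and of the choice of the cells that fire in a gamma cycle [2].

In rate models the outcome is well understood. When lateral inhibition exceeds self-inhibition, or when self-excitation is present, the single winner can depend on the initial condition [3,4]. Jin and Seung found a similar dependence in spiking networks with instantaneous interactions [5]. For synapses of finite duration, the suppression of weakly driven cells was studied numerically in [6] and analytically by Chow [7], and oscillator death among identical neurons by Bressloff and Coombes [8]. It is also known that a strong inhibitory pulse synchronizes a population as it decays [9], and that heterogeneous networks with delay combine WTA dynamics with collective oscillations [10].

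The present study is motivated by the work of Angulo-Garcia, Luccioli, Olmi and Torcini [11] on the death and rebirth of heterogeneous leaky integrate-and-fire (LIF) neurons. Their reference case is the globally coupled network. They describe it by a mean field theory in which a neuron survives if its excitability exceeds a self-consistent cutoff, and they find very good agreement with simulations for slow synapses. Their observable is the *fraction* $n_A$ of survivors. Here we ask about their *identity*. Can a neuron be silenced forever while a weaker one keeps firing? If so, in how many ways can the competition end? To our knowledge, this number has not been studied for heterogeneous spiking networks.

The answer comes from two effects of order one spike, which mean field theory discards. A neuron that fires is penalized by its reset, but it is spared its own inhibitory pulse. We show that the reset always prevails if the weight $G$ of a synapse is at most $G_c=(1-\tau_\alpha)_+^2$. The threshold vanishes when the synapse is at least as slow as the membrane. For evenly spread excitabilities and fixed $G>G_c$, we determine the logarithm of the number of winning sets to leading order. It grows as $\sqrt N$.

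The paper is organized as follows. Section II presents the model. Section III contains the results valid at every coupling. In Sect. IV we reduce the strongly coupled dynamics to a rule for successive volleys and count the winning sets. Section V treats slow synapses, where the same rule gives $n_A$ at large coupling for random initial potentials. Section VI discusses the results, and the technical derivations are in four Appendices.

## II. MODEL AND METHODS

We study the fully coupled model of [11],

$$\dot v_i=I_i-v_i-G\sum_{j\ne i}\sum_n\eta(t-t_n^j),\qquad G=\frac g{N-1}.\tag{1}$$

Here $\eta(t)=\alpha^2te^{-\alpha t}$ for $t>0$, $\eta=0$ otherwise, and $\tau_\alpha=1/\alpha$. When $v_j$ reaches $1$, at the times $t_n^j$, it is reset to $0$. The excitabilities lie in $[l_1,l_2]$, with $1\le l_1<l_2$. We write

$$b_i=I_i-1,\qquad b=l_2-1,\qquad w=l_2-l_1,\qquad\gamma=\min(1,\alpha),\qquad u_+=\max(u,0).$$

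Two spikes of one neuron are at least $T_0=\ln(l_2/b)$ apart.

An initial condition consists of potentials $v_i(0)<1$ and finitely many pulses emitted before time $0$. It is *quiet* if $0\le v_i(0)<1$ and there are no such pulses. A neuron is a *winner* if it fires infinitely often, and a *loser* otherwise. The winners form the *winning set* $S$, and $n_A=|S|/N$.

For a given network, $\mathcal N$ is the number of distinct winning sets over all initial conditions. We denote by $\mathcal N_{\rm open}$ the number of those produced by every point of some nonempty open set of quiet initial conditions.

We call the excitabilities *evenly spread* if, as $N\to\infty$,

$$\#\{i:I_i\in J\}=N|J|/w+o(\sqrt N)\tag{2}$$

uniformly over intervals $J\subset[l_1,l_2]$ of length at most $N^{-1/2}$. Equally spaced values satisfy (2). So do, almost surely, the independent uniform values used in [11]: apply Chernoff's bound to cells of length about $N^{-2/3}$, then the Borel–Cantelli lemma.

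We use the standard spike response form of (1), as in [7]. Put $\kappa(t)=\int_0^te^{-(t-u)}\eta(u)\,du$ and

$$x_i(t)=G\sum_{0\le t_n^i<t}\kappa(t-t_n^i),\qquad y_i(t)=y_i(0)e^{-t}+\sum_{0\le t_n^i<t}e^{-(t-t_n^i)},\qquad H=\sum_ix_i .$$

Thus $x_i$ is the inhibition that neuron $i$ exerts on each other neuron, and $y_i$ is the trace of its resets. Integrating (1) gives

$$v_i-1=b_i+x_i-y_i+r_i-H.\tag{3}$$

For a quiet initial condition we take $y_i(0)=I_i-v_i(0)$, so that $r_i\equiv0$. Otherwise we take $y_i(0)=0$, and the remainder $r_i(t)$ tends to zero. With $v_i$ left-continuous, the right side of (3) is nonpositive and vanishes exactly at the spikes of $i$.

The kernel satisfies (Appendix A)

$$-\gamma\le\frac{\kappa'(t)}{\kappa(t)}\le\frac2t-\gamma,\qquad\qquad\frac{e^{-t}}{\kappa(t)}\downarrow G_c:=(1-\tau_\alpha)_+^2\quad\text{as }t\uparrow\infty.\tag{4}$$

## III. ARBITRARY COUPLING: THE RANKING OF THE WINNERS

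Rank the neurons by decreasing excitability, breaking ties by index. We call a winner an *outsider* if it is ranked after some loser.

**Theorem 1.** *Let $S$ be the winning set of any orbit, and let $j$ be a loser.*

*(a) If $G\le G_c$, then $I_i\ge I_j$ for every $i\in S$.*

*(b) For every $G$,*

$$\sum_{i\in S}(I_j-I_i)_+\le e^2(I_j-1).\tag{5}$$

*(c) Under (2), every winning set has at most $C\sqrt N$ outsiders, and $\ln\mathcal N\le C\sqrt N$. For $0<\theta<1$, at most $(N+1)e^{C\sqrt{\theta N}}$ winning sets have fewer than $\theta\sqrt N$ outsiders. The constant $C$ is independent of $g$, $\tau_\alpha$ and $\theta$.*

*Proof.* Since $x_j,y_j,r_j\to0$, Eq. (3) gives $\liminf H\ge b_j$. Put $d_i=I_j-I_i$. Along the spike times of a winner $i$, Eq. (3) then gives

$$\liminf\,(x_i-y_i)\ge d_i.\tag{6}$$

If $G\le G_c$, then $G\kappa(t)\le e^{-t}$ by (4). Hence $x_i\le y_i$, which proves (a).

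For (b), take a winner with $d_i>0$ and two consecutive spikes of it. During the first $2/\gamma$ time units after the earlier spike, $x_i$ loses at most a factor $e^2$, by (4). Afterwards it is nonincreasing, so it is at least its value at the later spike. Thus (6) implies $\liminf x_i(t)\ge e^{-2}d_i$ over all times.

At a spike of one such winner $k$, Eq. (3) gives $\sum_{i\ne k}x_i\le b_k+r_k$. The left side of (5) is therefore at most $e^2b_k+d_k\le e^2b_j$.

For (c), let $j$ be the first loser in the ranking. Then $j$ and the set $U$ of outsiders determine $S$. By (2), each interval of length $N^{-1/2}$ contains $O(\sqrt N)$ excitabilities. By (5), only $O(\sqrt N)$ outsiders have $d_i\ge N^{-1/2}$. Hence $|U|\le C\sqrt N$.

For $u\ge0$ and $0<\beta\le1$, the number of sets $U$ that obey (5) and have $|U|\le k$ is at most

$$e^{uk+\beta e^2b\sqrt N}\prod_{i\text{ after }j}\big(1+e^{-u-\beta\sqrt Nd_i}\big)\le\exp\big[uk+C\sqrt N(\beta+e^{-u}/\beta)\big].$$

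The two counts follow from the choices $(u,\beta)=(0,1)$ and $(u,\beta)=(\ln\frac1\theta,\sqrt\theta)$. ∎

The ranking assumed by mean field theory is therefore always correct up to $O(\sqrt N)$ neurons. We next show that this order is attained for every fixed $G>G_c$.

## IV. STRONG COUPLING: COEXISTING SETS OF WINNERS

### A. The volley rule

In this subsection we assume (2), fix $\tau_\alpha$, and let $N,g\to\infty$ with $G$ bounded. Define

$$\varepsilon=\sqrt{w/g},\qquad q=G\varepsilon,\qquad z_i=\frac{l_2-I_i}\varepsilon,\qquad\Lambda=\frac1\gamma\ln\frac1\varepsilon,$$

$$A=b\,(G-G_c),\qquad B=b\min(1,\tau_\alpha).$$

The variable $z_i$ measures the distance of a neuron from the top of the distribution. A set $V$ has *mass* $q|V|$. By (2), for each fixed $R$,

$$q\,\#\{i:z_i\in J\}=|J|+o(1)\quad\text{uniformly over intervals }J\subset[0,R].\tag{7}$$

We say that a *volley* $V$ starts at the spike time $t_0$ if:

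- the spikes in $[t_0,t_0+2]$ are one from each neuron of $V$;
- they all occur in $[t_0,t_0+\varepsilon^{1/3}]$;
- there is no spike at a nonnegative time in $[t_0-\Lambda/2,t_0)$.

The following lemmas are proved in Appendix B. They concern times from which $|r_i|\le\varepsilon^2$ for all $i$. This covers all times for quiet initial conditions, and all late times otherwise. The constants $c,C>0$ and the errors $o(1)$ may depend on the mass bound $c_0$ below. They are uniform in the orbit, the time and the neuron.

**Lemma 1.** *Suppose that $n$ spikes are emitted in $[s,s+1]$, with $Gn\to\infty$. Let $t_1$ be the first spike time after $s+2$. Then*

$$t_1-s\ge\gamma^{-1}\ln(Gn)-C,\qquad x_i(t_1)\le\frac Cn,\qquad y_i(t_1)\le\frac{C\,(G_c+o(1))}{Gn}.$$

**Lemma 2.** *If moreover $qn\ge c_0>0$, a volley $V'$ of mass at least $c$ starts at $t_1$. Put $\zeta_i=z_i-[x_i(t_1)-y_i(t_1)]/\varepsilon$, and let $\lambda$ solve*

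$$\Phi(\lambda):=q\sum_i(\lambda-\zeta_i)_+=B^2/2.\tag{8}$$

*Then $|\zeta_i-z_i|\le C$, $|\lambda|\le C$, and*

$$\{i:\zeta_i<\lambda-o(1)\}\subset V'\subset\{i:\zeta_i\le\lambda+o(1)\}.$$

*Furthermore, $\Phi(\lambda')=B^2/2+o(1)$ implies $\lambda'=\lambda+o(1)$.*

Equation (8) is the threshold equation of the Euclidean projection onto a simplex, known in machine learning as sparsemax [12]. Here it arises from energy conservation during the rise of the pulses.

**Lemma 3.** *Suppose that a volley $V$ of mass $\mu\ge c_0$ starts at $t_0$. Then, in Lemma 2 with $s=t_0$,*

$$\zeta_i=z_i-\frac A\mu\mathbf 1_{i\in V}+\frac{bG_c}\mu\,y_i(t_0)+o(1).\tag{9}$$

If $t_0\ge\Lambda/2$, the pause before $V$ gives $y_i(t_0)=o(1)$. The lemmas then yield a closed rule. Define two bounded levels $\lambda$ and $L$ by

$$L=\lambda+\frac A\mu,\qquad q\sum_{i\in V}(L-z_i)_++q\sum_{i\notin V}(\lambda-z_i)_+=\frac{B^2}2.\tag{10}$$

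There is a $\delta=o(1)$ such that, from $V$ to the next volley:

- a neuron outside $V$ *enters* if $z_i<\lambda-\delta$, and does not if $z_i>\lambda+\delta$;
- a neuron of $V$ *stays* if $z_i<L-\delta$, and does not if $z_i>L+\delta$.

For $G>G_c$ we have $L>\lambda$. Neurons lying between the two levels then repeat whatever they did in the previous volley.

### B. The number of winning sets

Consider a measurable profile $\rho:[0,\infty)\to[0,1]$ with compact support and $\mu=\int\rho>0$. Define its levels by

$$\int(L-z)\rho(z)\,dz=\frac{B^2}2,\qquad\lambda=L-\frac A\mu.\tag{11}$$

Call $\rho$ *admissible* if, almost everywhere, $\rho=1$ for $z<\lambda$ and $\rho=0$ for $z>L$. With $h(p)=-p\ln p-(1-p)\ln(1-p)$, set

$$\Sigma(A,B)=\sup_{\rho\text{ admissible}}\int h(\rho(z))\,dz.\tag{12}$$

**Theorem 2.** *Assume (2), and fix $\tau_\alpha$ and $G>G_c$. Then*

$$\lim_{N\to\infty}\frac{\ln\mathcal N}{\sqrt N}=\lim_{N\to\infty}\frac{\ln\mathcal N_{\rm open}}{\sqrt N}=\frac{\Sigma(A,B)}{\sqrt{wG}}>0.\tag{13}$$

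In Appendix D we show that $\Sigma>0$ and that

$$\Sigma\sim\frac AB\ln2\quad(A\to0),\qquad\Sigma\to\frac{\pi B}{\sqrt6}\quad(A\to\infty),\qquad\Sigma\le c_*\sqrt A.\tag{14}$$

Here $c_*=\max_{0<p\le1}h(p)/\sqrt p\simeq1.125$, and the last bound is an equality when $A=B^2$.

Since $1/q\sim\sqrt{N/(wG)}$, we must show that $q\ln\mathcal N$ and $q\ln\mathcal N_{\rm open}$ tend to $\Sigma$.

*Proof of the upper bound.* Fix a small $\theta>0$. By Theorem 1(c), we may discard the sets with fewer than $\theta\sqrt N$ outsiders. Take any other orbit, and let $j$ be its first loser. By (7), there is a set $D$ of winners, of mass at least $c_1$, with $z_i\ge z_j+c_1$ on $D$. The constant $c_1>0$ depends on $\theta$ but not on the orbit. We work at late times, after all losers have stopped firing.

We first show that the orbit consists of volleys. By (6), $x_i\ge c\varepsilon$ at the spikes of each $i\in D$. At the end of an interspike interval of length $\Delta\ge4/\gamma$, however, $x_i\le C\Delta^2e^{-\gamma\Delta}$ (Appendix A). The interspike intervals in $D$ are therefore shorter than $3\Lambda/2$.

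Cover a time window of length $3\Lambda/2$ by consecutive unit intervals. Together they contain at least $|D|\ge c/\varepsilon$ spikes. By Lemma 1, an interval with at least $\varepsilon^{-1/2}$ spikes is followed, one time unit later, by a pause of length at least $\Lambda/2-C$. There are thus at most eight such intervals. The others contain $O(\Lambda\varepsilon^{-1/2})=o(1/\varepsilon)$ spikes in total. Some unit interval therefore contains at least $|D|/9$ spikes, and Lemma 2 produces a volley $V_1$.

This volley is preceded and followed by pauses of length at least $\Lambda-C$. It must therefore contain $D$. Repeating the argument with $c_0=c_1$, we find that the rest of the orbit is a sequence of volleys $V_1,V_2,\dots$. Each contains $D$, and they obey the volley rule with a common $\delta$.

We next show that this sequence becomes constant. Neuron $j$ never enters, so $\lambda\le z_j+\delta$ at every step. The neurons of $D$ always stay, so $L\ge z_j+c_1-\delta$ at every step. Consequently no neuron with $z_i\le z_j+c_1/2$ ever leaves, and no other neuron ever enters. Each membership changes at most once, and eventually $V_n=S$.

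The rule applied to $V=V'=S$ gives bounded levels with $L-\lambda=A/\mu$ and $\mu=q|S|\ge c_1$, such that

$$\{z_i<\lambda-\delta\}\subset S\subset\{z_i\le L+\delta\},\qquad q\sum_{i\in S}(L-z_i)=\frac{B^2}2+o(1).\tag{15}$$

By Appendix C, at most $\exp[(\Sigma+o(1))/q]$ sets satisfy these conditions.

*Proof of the lower bound.* For a set $S$ of mass $\mu$, define $L_S$ by $q\sum_{i\in S}(L_S-z_i)=B^2/2$, and put $\lambda_S=L_S-A/\mu$. Say that $S$ has *margin* $\theta$ if $\mu\ge\theta$, $L_S\le1/\theta$, and

$$z_i\le L_S-\theta\quad(i\in S),\qquad z_i\ge\lambda_S+\theta\quad(i\notin S).$$

We claim that, for fixed $\theta$ and large $N$, such an $S$ is the winning set of every quiet initial condition with

$$1-\varepsilon^3<v_i(0)<1\quad(i\in S),\qquad0<v_i(0)<\tfrac12\quad(i\notin S).\tag{16}$$

Up to time $8\varepsilon^3/b$ we have $H\le GN\alpha^2t^2/2=O(\varepsilon^4)$. A member of $S$ that has not yet fired satisfies $v_i-1\ge b_i(1-e^{-t})-\varepsilon^3-H$, with $b_i\ge b/2$. All members therefore fire by that time. Let $t_0$ be the first of these spikes.

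No other spike can occur before a fixed positive time. On $[t_0+\varepsilon^{1/3},t_0+2]$ we have $H\ge cG|S|\varepsilon^{2/3}\ge c\varepsilon^{-1/3}$, whereas a spike requires $H\le C$. Hence $S$ is a volley.

Now apply (9), with $y_i(t_0)=b-\varepsilon z_i+1-v_i(0)+o(1)$. Writing $a=b^2G_c/\mu$, we obtain

$$\zeta_i=z_i-\frac A\mu+a+o(1)\quad(i\in S),\qquad\zeta_i\ge(1-o(1))z_i+a-o(1)\quad(i\notin S).$$

The margin gives $\Phi(\lambda_S+a)=B^2/2+o(1)$. By Lemma 2 and the margin again, the next volley is exactly $S$. At all later steps the same argument applies with $a=0$ and uniform errors. This proves the claim.

For every $\Sigma'<\Sigma$, Appendix C constructs at least $e^{\Sigma'/q}$ sets with a margin independent of $N$. ∎

## V. EFFECT OF SLOW SYNAPSES

### A. The optimal coupling

For $\tau_\alpha\ge1$ we have $G_c=0$, $A=bG$ and $B=b$. The limit (13) is then positive for every $G>0$ and independent of $\tau_\alpha$. By (14), it tends to zero both for $G\to0$ and for $G\to\infty$. It attains its maximum at $G=l_2-1$, where

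$$\ln\mathcal N\sim c_*\sqrt{\frac{l_2-1}{l_2-l_1}\,N}.$$

For the interval $[1,1.5]$ used in [11], this gives $\ln\mathcal N\sim c_*\sqrt N$ at $G=1/2$.

### B. Random initial conditions

The mean field equations of [11] give $n_A=b/(w+g\bar\nu)$, where $\bar\nu$ is the average of $1/\ln(1+1/u)$ over $0<u<wn_A$. For $g\to\infty$ one has $\bar\nu\sim1/\ln(1/n_A)$, and hence $n_A\sim b\,g^{-1}\ln g$. The network itself keeps many more neurons alive.

**Theorem 3.** *Assume (2), fix $\tau_\alpha\ge1$, and let $N,g\to\infty$ with $g/N$ bounded. Take a quiet initial condition with independent potentials uniform in $[0,1)$. Then, in probability,*

$$n_A\sqrt g\longrightarrow\frac{l_2-1}{\sqrt{l_2-l_1}}.\tag{17}$$

The coupling may diverge arbitrarily slowly, so the discrepancy is not a finite size effect.

*Proof.* Since $qN\sim\sqrt{wg}$, we must show that $q|S|\to b$. The statements below hold with probability tending to one.

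The neurons with $b_i\ge b/2$ and $1-v_i(0)<b\varepsilon/8$ have mass at least $c$. If one of them has not fired by time $\varepsilon$, Eq. (3) forces $H(\varepsilon)\ge b\varepsilon/4$. But $H(\varepsilon)\le qn\alpha^2\varepsilon/2$, where $n$ counts the spikes up to time $\varepsilon$. In either case $qn\ge c$.

Lemma 2 with $s=0$ now gives a volley $V_1$, and Lemma 1 gives $y_i(t_1)=o(\varepsilon)$. No spike occurs in $[\varepsilon^{1/3},2]$, because $H\ge c\varepsilon^{-1/3}$ there. Thus $x_i(t_1)=0$ unless $1-v_i(0)\le C\varepsilon^{1/3}$. By Markov's inequality, these exceptional neurons have mass $o(1)$ in any bounded range of $z$. Equation (7) therefore gives $\Phi(b)=b^2/2+o(1)$. It follows that $V_1$ contains $\{z_i<b-o(1)\}$ and has mass $b+o(1)$.

Passing to subsequences, we may assume that $G$ converges. If $G\to0$, then $A\to0$, and (10) gives $\lambda,L=b+o(1)$ whenever $\mu\ge b/2$. By induction, all later volleys lie between $\{z_i<b-o(1)\}$ and $\{z_i\le b+o(1)\}$, with a uniform error. The same then holds for $S$.

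If the limit of $G$ is positive, fix a small $\theta>0$ and suppose that a volley satisfies

$$\{z_i<b-\theta\}\subset V\subset V_1.\tag{18}$$

We may assume $3\theta<A/\mu$. The second sum in (10) then vanishes for $L\le b+\theta$. By (7), the first sum is below $b^2/2$ at $L=b-\theta/2$. At $L=b+\theta$ it is at least $[(b+\theta)^2-4\theta^2]/2-o(1)>b^2/2$.

Hence $b-\theta/2<L<b+\theta$ and $\lambda<b-2\theta$. No neuron enters, and all those with $z_i<b-\theta$ stay. Thus (18) holds for every volley, and so for $S$. Since $\theta$ is arbitrary, $q|S|\to b$. ∎

## VI. DISCUSSION

We have shown that the globally coupled network selects its winners by excitability whenever $G\le(1-\tau_\alpha)_+^2$. At any fixed larger $G$, a large network with evenly spread excitabilities retains of order $\sqrt N$ bits of its initial condition in the identity of its silent neurons. This memory needs neither recurrent excitation nor structured connectivity, and by (16) a single volley writes it. It is entirely due to the absence of autapses. If the term $j=i$ is included in (1), then $x_i$ disappears from (3), and Theorem 1(a) holds for every $G$.

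The order $\sqrt N$ has a simple origin. A member of a volley of $m$ neurons gains an advantage of order $1/m$. This is enough to overtake about $N/m$ neurons in the ranking, and the two numbers balance at $m\sim\sqrt N$. The transition at $\tau_\alpha=1$ also gives an exact counterpart, in the fully coupled case, of the distinction between fast and slow synapses observed in sparse networks [11].

Theorems 2 and 3 are asymptotic, and we have not estimated how large $N$ and $g$ must be. In particular, (17) does not conflict with the success of mean field theory at the couplings simulated in [11]. The exact count (13) requires $g$ proportional to $N$. For $g\ll N$ we have only the bounds of Theorem 1. We have proved that the composition of the volleys becomes constant on the orbits that dominate the count, but not that their spike times become periodic. Finally, the advantage that supports the memory is of order $N^{-1/2}$, and its resistance to noise remains to be studied.

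## APPENDIX A: THE RESPONSE KERNEL

The kernel has the three representations

$$e^t\kappa=\alpha^2\int_0^tue^{(1-\alpha)u}du,\qquad e^{\alpha t}\kappa=\alpha^2\int_0^t(t-u)e^{(\alpha-1)u}du,\qquad\kappa=\alpha^2t^2\int_0^1ue^{-t(\alpha u+1-u)}du.$$

The first two show that $e^{\gamma t}\kappa$ increases, and the first gives the limit $G_c$. The third shows that $t^{-2}e^{\gamma t}\kappa$ is nonincreasing. This proves (4).

The third also gives $\kappa\le\alpha^2t^2e^{-\gamma t}/2$, the bound $\kappa\ge ct^2$ on $[0,2]$, and

$$\kappa(0)=\kappa'(0)=0,\qquad\kappa''(t)=\alpha^2+O(t)\quad(t\downarrow0).$$

For $t\ge1$ we have $|\kappa'|\le2\kappa$. Hence $\eta=\kappa+\kappa'\le3\kappa$ and $|\kappa''|=|\eta'-\kappa'|\le C\kappa$ there.

For $t\ge4/\gamma$ and $u\ge0$, Eq. (4) gives

$$\kappa(t+u)\le e^{-\gamma u/2}\kappa(t).\tag{A1}$$

Since the spikes of a neuron are $T_0$ apart, $x_i\le CG$ and $y_i\le C$ at all times. If the last spike of $i$ has age at least $\Delta\ge4/\gamma$, then (A1) gives $x_i\le CG\kappa(\Delta)$. In the setting of Sect. IV, Eq. (3) shows that $H\le C$ at every spike.

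## APPENDIX B: DERIVATION OF THE VOLLEY RULE

*Proof of Lemma 1.* The time $t_1$ is finite, since otherwise $v_i\to I_i>1$ for some $i$. Because $|\kappa'|\le2\kappa$ on $[1,\infty)$,

$$cGn\,\kappa(t_1-s)\le H(t_1)\le C.$$

Together with $\kappa(t)\ge ce^{-\gamma t}$ for $t\ge2$, this bounds $t_1-s$ from below. All spikes before $t_1$ occur by time $s+2$. Therefore $x_i(t_1)\le CG\kappa(t_1-s)$ and $y_i(t_1)\le Ce^{-(t_1-s)}$. The second part of (4) completes the proof. ∎

*Proof of Lemma 2.* Lemma 1 gives $x_i(t_1),y_i(t_1)=O(\varepsilon)$, so $|\zeta_i-z_i|\le C$. By (7), the convex function $\Phi$ is uniformly Lipschitz on bounded sets, vanishes at $-C$, and exceeds $B^2$ at a large constant. Hence $|\lambda|\le C$. Convexity bounds the slope of $\Phi$ from below wherever $\Phi\ge B^2/4$. This proves the last assertion of the lemma.

For $0\le\sigma\le\varepsilon^{-2/3}$, set

$$\xi(\sigma)=\frac{b-H(t_1+\varepsilon\sigma)}\varepsilon .$$

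Let $m(\sigma)$ be the mass of the neurons that fire in $[t_1,t_1+\varepsilon\sigma]$. None fires twice, since $\varepsilon^{1/3}<T_0$. Until neuron $i$ fires, $x_i$ and $y_i$ change by $O(\varepsilon^{4/3})$, so (3) reads

$$(v_i-1)/\varepsilon=\xi-\zeta_i+O(\varepsilon^{1/3}).$$

Write $\bar\xi(\sigma)=\max_{[0,\sigma]}\xi$ and $\delta'=C\varepsilon^{1/3}$. Then

$$\{\zeta_i<\bar\xi(\sigma)-\delta'\}\subset\{i\text{ has fired by }\sigma\}\subset\{\zeta_i\le\bar\xi(\sigma)+\delta'\}.\tag{B1}$$

Since $t_1$ is a spike time, $\xi(0)=\min_i\zeta_i+O(\delta')=O(1)$. Thus $H(t_1)=b+O(\varepsilon)$. All earlier spikes have age at least $\Lambda-C$, so (4) gives $\xi'(0)=\gamma b+o(1)$.

By Appendix A, the earlier spikes contribute $O(1)$ to $\ddot H$, and each new spike contributes $G(\alpha^2+o(1))$. Therefore $\xi$ is $C^1$ and, between spikes,

$$\xi''=-(\alpha^2+o(1))\,m+O(\varepsilon).\tag{B2}$$

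Take a large constant $\sigma_0$, and put $m_0=\gamma b/(4\alpha^2\sigma_0)<1$. If $m(\sigma_0)<m_0$, then $\xi'\ge\gamma b/2$ on $[0,\sigma_0]$. For large $\sigma_0$, Eqs. (B1) and (7) would then give $m(\sigma_0)\ge1$, a contradiction. Hence $\xi''\le-\alpha^2m_0/2$ after $\sigma_0$, and $\xi'$ has a first zero $\sigma_1\le C$.

On $[0,\sigma_1]$ the function $\xi$ is increasing and bounded. Multiply (B2) by $\xi'$, integrate, and use (B1):

$$\frac{\gamma^2b^2}2+o(1)=\alpha^2\int_0^{\sigma_1}m\,\xi'\,d\sigma=\alpha^2\Phi(\xi(\sigma_1))+o(1).$$

Since $B=\gamma b/\alpha$, we obtain $\xi(\sigma_1)=\lambda+o(1)$. The integral is at most $Cm(\sigma_1)$, so $m(\sigma_1)\ge c$.

By (B2), $\xi$ decreases on $[\sigma_1,\varepsilon^{-2/3}]$. Thus (B1) identifies the neurons that fire up to time $t_1+\varepsilon^{1/3}$. From then until $t_1+2$ we have $H\ge c\varepsilon^{-1}\varepsilon^{2/3}$, which excludes further spikes. ∎

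*Proof of Lemma 3.* Put $\Delta=t_1-t_0$, which diverges by Lemma 1. The spikes before $t_0$ precede it by more than $\Lambda/2$. By (A1), they contribute at most $e^{-\gamma\Delta/2}H(t_0)=o(1)$ to $H(t_1)$, and $o(G\kappa(\Delta))$ to each $x_i(t_1)$.

Each spike of $V$ contributes $G\kappa(\Delta)(1+o(1))$. Since $H(t_1)=b+o(1)$ and $G|V|=\mu/\varepsilon$, we get $\kappa(\Delta)=(b+o(1))\varepsilon/\mu$. Moreover,

$$x_i(t_1)=G\kappa(\Delta)\,[\mathbf 1_{i\in V}+o(1)],\qquad y_i(t_1)=e^{-\Delta}\,[\mathbf 1_{i\in V}+y_i(t_0)+o(1)].$$

Substituting $e^{-\Delta}=(G_c+o(1))\kappa(\Delta)$ gives (9). ∎

## APPENDIX C: COUNTING THE SETS

The method is the usual entropy count for Fermi statistics, as in the theory of partitions into distinct parts [13].

*Upper bound.* The sets satisfying (15) lie in a fixed range $[0,R]$ of $z$. Divide this range into $k_N\le\ln N$ equal cells. Let $k_N\to\infty$ so slowly that, by (7), each cell contains $(1+o(1))R/(qk_N)$ neurons.

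There are only $e^{o(1/q)}$ vectors of occupation numbers. Choose the one shared by the most sets, and let $\rho_N$ be the step function of its occupied fractions. Since $\binom nk\le e^{nh(k/n)}$, the total number of sets is at most

$$\exp\Big[q^{-1}\Big(\int h(\rho_N)+o(1)\Big)\Big].$$

Choose one set with these occupation numbers. From any subsequence we can extract a further one along which its mass and levels converge, and $\rho_N\to\rho$ weakly in $L^2[0,R]$. By (15) and $\mu\ge c_1$, the limit $\rho$ is admissible. The functional $\int h(\rho)$ is concave and strongly continuous, hence weakly upper semicontinuous. Thus $\limsup\int h(\rho_N)\le\Sigma$.

*Lower bound.* Let $\rho$ be admissible, with mass $\mu$ and levels $\lambda,L$. Put $k=1+A/\mu^2$. For small $\theta$, define $\rho_\theta$ to be $1$ for $z\le\lambda+\theta$, $0$ for $z>L-k\theta$, and $\rho$ elsewhere. Its mass $\mu_\theta$ and its entropy differ from those of $\rho$ by $O(\theta)$.

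Every profile satisfies $\int(\lambda-z)\rho=B^2/2-A$ with its own $\lambda$. From this identity and (11),

$$\mu_\theta(L_\theta-L)=-\int(L-z)(\rho_\theta-\rho)\ge-\frac{\theta A}\mu,\qquad\mu_\theta(\lambda_\theta-\lambda)=\int(z-\lambda)(\rho_\theta-\rho)\le\theta^2.$$

For small $\theta$ it follows that $L_\theta\ge L-k\theta+\theta/2$ and $\lambda_\theta\le\lambda+\theta/2$.

Build $S$ by taking all neurons with $z_i\le\lambda+\theta$ and none with $z_i>L-k\theta$. Divide the remaining range into slowly shrinking cells as above. In each cell choose any subset whose relative size equals the cell average of $\rho$, up to rounding.

By (7), the mass and levels of these sets converge uniformly to those of $\rho_\theta$. The sets therefore have a margin independent of $N$. By Stirling's formula and Jensen's inequality, their number is at least $\exp[q^{-1}(\int h(\rho_\theta)-o(1))]$. Finally, $\int h(\rho_\theta)$ can be made arbitrarily close to $\Sigma$.

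## APPENDIX D: PROPERTIES OF THE ENTROPY

Increasing $A$ lowers $\lambda$ and preserves admissibility, so $\Sigma$ is nondecreasing in $A$.

*Positivity and small $A$.* An admissible profile satisfies

$$B^2/2-A=\int(\lambda-z)\rho\le\lambda_+^2/2\le\mu^2/2.$$

Its entropy is at most $(A/\mu)\ln2$. Hence $\Sigma\le A\ln2/\sqrt{B^2-2A}$ for $2A<B^2$.

Conversely, take $\rho=1$ on $[0,\mu-A/(2\mu)]$, $\rho=1/2$ on the following interval of length $A/\mu$, and $\rho=0$ beyond. This profile is admissible if

$$\mu^2+A-\frac{A^2}{4\mu^2}=B^2.$$

For $A\le B^2$ there is a solution with $A/2\le\mu^2\le B^2$, so $\Sigma\ge(A/B)\ln2$. This gives the first relation in (14). By monotonicity, $\Sigma>0$ for all $A>0$.

*Large $A$.* For $\beta>0$ and $u=L-z$ we have $h(\rho)\le\beta u\rho+\ln(1+e^{-\beta u})$, with equality at $\rho=1/(1+e^{\beta u})$. Integration gives

$$\Sigma\le\frac{\beta B^2}2+\frac{\pi^2}{12\beta}.$$

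The right side equals $\pi B/\sqrt6$ at $\beta_0=\pi/(\sqrt6B)$.

Conversely, for large $L$ take $\rho=1/(1+e^{\beta(L-z)})$ on $[0,L]$, with $\beta$ fixed by (11). It is admissible once $A\ge\mu L$. As $L\to\infty$, we have $\beta\to\beta_0$, and its entropy tends to $\pi B/\sqrt6$.

*The maximum.* Let $\ell\le A/\mu$ be the length of $[\lambda_+,L]$, and let $p$ be the average of $\rho$ there. Since $\mu\ge p\ell$, we have $p\ell^2\le A$. Jensen's inequality gives $\int h(\rho)\le\ell h(p)\le c_*\sqrt A$.

Let $p_*$ maximize $h(p)/\sqrt p$. If $A=B^2$, the constant profile $p_*$ on $[0,\sqrt{A/p_*}]$ is admissible, with $\lambda=0$, and attains this bound.

## REFERENCES

[1] R. Coultrip, R. Granger and G. Lynch, Neural Networks **5**, 47 (1992).

[2] L. de Almeida, M. Idiart and J. E. Lisman, J. Neurosci. **29**, 7497 (2009).

[3] T. Fukai and S. Tanaka, Neural Comput. **9**, 77 (1997).

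[4] R. L. T. Hahnloser, Neural Networks **11**, 691 (1998).

[5] D. Z. Jin and H. S. Seung, Phys. Rev. E **65**, 051922 (2002).

[6] J. A. White, C. C. Chow, J. Ritt, C. Soto-Treviño and N. Kopell, J. Comput. Neurosci. **5**, 5 (1998).

[7] C. C. Chow, Physica D **118**, 343 (1998); arXiv:cond-mat/9709220.

[8] P. C. Bressloff and S. Coombes, Neural Comput. **12**, 91 (2000).

[9] C. Börgers and N. Kopell, Neural Comput. **15**, 509 (2003).

[10] S. Luccioli, D. Angulo-Garcia and A. Torcini, Phys. Rev. E **99**, 052412 (2019); arXiv:1902.03801.

[11] D. Angulo-Garcia, S. Luccioli, S. Olmi and A. Torcini, New J. Phys. **19**, 053011 (2017); arXiv:1610.07181.

[12] A. F. T. Martins and R. F. Astudillo, Proc. 33rd International Conference on Machine Learning, 1614 (2016).

[13] A. M. Vershik, Funct. Anal. Appl. **30**, 90 (1996).
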